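# Optimal Runtime Assurance for Unpredictable Controllers via Capture and Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A runtime assurance system (RTA) must keep a plant safe, and it should override the untrusted controller as seldom as possible. Optimal switching policies are designed for one controller whose future behavior is known. We determine the cost of doing without this knowledge. Suppose that the best clairvoyant switching policy uses the safety controller a fraction $\beta$ of the time. We construct a randomized RTA that is always safe, needs no training, and overrides a fraction $O(\beta\log(1/\beta))$ of the time. The untrusted controller may be nonlinear, discontinuous and time-varying. For every controllable linear plant with symmetric convex constraints on states and inputs, the best possible rate as $\beta\to0$ is $\Theta(D\beta\log(1/\beta))$. Here $D$ is the recovery time of the plant, and the constants depend only on the safety margin of the clairvoyant policy. When overrides have ample authority, the best rate is $\nu\beta\ln(1/\beta)+O(\beta)$, where $\nu$ is the controllability index. Deterministic filters and two-way switching cannot give such guarantees. For affine controllers without exponential instability, we also give an efficient deterministic filter.

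## 1 Introduction

An RTA stands between a plant and an untrusted controller $\mathtt U$. At each step it either passes the proposed input or overrides it. Safety is the hard requirement, but it can be met by never running $\mathtt U$ at all. The quality of an RTA is therefore measured by how much it lets $\mathtt U$ run.

Miller et al. [1] made this an optimization problem. They ask for the policy that switches between $\mathtt U$ and a safety controller $\mathtt S$, stays safe, and maximizes a reward such as the utilization of $\mathtt U$. They show that switching at the boundary of the recoverable set can be far from optimal. For finite plants they reduce the search for an optimal policy to reinforcement learning.

That policy owes its advantage to knowing what $\mathtt U$ will do, because $\mathtt U$ is part of the transition function used in training. Yet an untrusted controller may be a pilot, a planner reacting to events, or a network that is still learning. The standard RTAs [2–5] need no such knowledge, but they carry no guarantee on utilization. This leaves a basic question. *How close to the optimal utilization can a safe RTA come when it cannot predict the untrusted controller?*

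We answer this question. Our RTA privately simulates a random switching policy. When the simulated run would become unsafe, it is replaced by a random run that is still safe, and the real plant is steered onto the new run. Thus the RTA uses its overrides to move the plant to where $\mathtt U$ has been behaving well.

Our contributions are as follows.

- For any plant that can be steered onto a moving reference in $\tau$ steps, we give a safe RTA with override rate at most $\tau H(\beta)+\beta$. Here $H$ is the binary entropy in nats and $\beta$ is the clairvoyant rate. The bound holds for every untrusted controller, and also for the discounted utilization of [1].
- We prove matching lower bounds for each individual linear plant. They identify the recovery time as the parameter that governs the loss. With ample authority they give the exact leading constant, and no finite lookahead improves it.
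- We show that two departures from the usual architecture are necessary. The RTA must randomize, and it must be allowed inputs other than those of $\mathtt S$ and $\mathtt U$.
- For affine controllers we give a deterministic filter with polynomial cost per update. Its rate has the optimal order in $\beta$ on the double integrator.

### 1.1 Related Work

Table 1 places our results among the existing designs.

| Method | Must predict $\mathtt U$ | Worst-case override rate |
|---|---|---|
| Optimal switching policy [1] | yes | $\beta$ |
| Any two-way switching policy | no | can be $1/2$ when $\beta=0$ (Example 1) |
| Any deterministic filter, such as [4, 5] | no | bounded away from $0$ as $\beta\to0$ (Theorem 1) |
| Capture and resampling (this work) | no | $\Theta(\beta\log(1/\beta))$ (Theorem 1) |

*Table 1. Override rates when a clairvoyant switching policy achieves rate $\beta$.*

**Minimal interference.** Barrier and predictive filters [4, 5] minimize the size of the current correction. Shields for finite systems can bound the duration of a deviation [6] or optimize interference through a quantitative game [7]. Hands-off control [8] minimizes the time during which an input is active, with the future known. Safe regret minimization [9, 10] compares convex costs with those of a policy chosen in hindsight. To our knowledge, none of these compares the number of overrides with the clairvoyant optimum for an arbitrary feedback controller.

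**Online algorithms.** We borrow several ideas from this area. Resampling an expert only when it is rejected is the shrinking dartboard method [13], which builds on work on experts with switching costs [12]. Priors on switching times are standard in expert tracking [14]. Removing a random survivor is the classical lower bound for uniform task systems [11]. The closest problem to Section 4 is the online tracking of Yi and Zhang [15], which is solved by cutting planes and corresponds to an integrator with unlimited authority.

In those problems an algorithm may move to any state at once. Here each move must be a safe run of the plant, and its destination keeps moving under an unpredictable controller. We determine the cost of such moves from above and below. Our rescaling argument is in the spirit of constrained tracking [16].

## 2 The Online RTA Problem

**Plants.** A plant consists of a state set $Q$, an initial state $q_0$, an input set $\mathcal A$ and a transition function $\Delta:Q\times\mathcal A\to Q$. The sets need not be finite. A *run* is a sequence of pairs $(x_t,a_t)$ with $x_{t+1}=\Delta(x_t,a_t)$. It is a run *in* $Y$ if all its pairs lie in $Y$. An $n$-step run has $n$ pairs and ends at the state that follows its last pair. State and input constraints are given by a *safe set* $Z\subseteq Q\times\mathcal A$.

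**Controllers.** The safety controller is a fixed map $\mathtt S:Q\to\mathcal A$. An *untrusted controller* is any sequence $\mathtt U=(\mathtt U_0,\mathtt U_1,\dots)$ of maps $Q\to\mathcal A$. The sequence is fixed in advance but is unknown to the RTA. Being a feedback law, it reacts to overrides through the state.

**Filters.** A *filter* starts at $x_0=q_0$ and chooses $a_t$ using its history, private coins and $\mathtt U_0,\dots,\mathtt U_t$. It may evaluate these maps at hypothetical states, as simulation-based RTAs do. A filter with *lookahead* $L$ also knows $\mathtt U_{t+1},\dots,\mathtt U_{t+L}$. The default is $L=0$.

Step $t$ is an *override* if $a_t\ne\mathtt U_t(x_t)$, and $N_T$ is the number of overrides before time $T$. A filter is *safe* if, for every $\mathtt U$, its run is almost surely in $Z$. A *switching policy* is a filter that always chooses $\mathtt S(x_t)$ or $\mathtt U_t(x_t)$.

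**Envelopes.** For $K\subseteq Z$, let $Q_K$ be the set of states that occur in $K$. We call $K$ an *envelope* if $q_0\in Q_K$ and $\Delta(K)\subseteq Q_K$. For each $x\in Q_K$ we fix a *fallback* input that forms a pair in $K$ with $x$.

An envelope has *capture time* $\tau\ge1$ if there is a rule of the following kind. Given $x\in Q_K$ and a $\tau$-step run $(\xi_t,b_t)$ in $K$, the rule produces a $\tau$-step run in $Z$ from $x$ with the same end state. Its input at step $t$ may depend only on $x$ and the given pairs up to step $t$.

**Clairvoyant Policies.** Given $\mathtt U$, a word $\sigma$ over $\{\mathtt S,\mathtt U\}$ determines a run from $q_0$. The word is *admissible* if this run is in $K$. We write $|\sigma|$ for the number of letters $\mathtt S$ in a finite word. Let $\mathcal U_\beta$ be the set of untrusted controllers that have an infinite admissible word in which $\mathtt S$ has upper density at most $\beta$. This word may depend on the entire future of $\mathtt U$. Its run may also leave the recoverable set of $\mathtt S$, as the optimal policies of [1] do.

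**Linear Plants.** By a *linear plant* we mean $\Delta(x,a)=Ax+Ba$ on $\mathbb R^d\times\mathbb R^p$, with $(A,B)$ controllable and $q_0=0$. We require $Z$ to be compact and convex, with $0$ in its interior.

The *controllability index* $\nu$ is the least integer such that $[B,AB,\dots,A^{\nu-1}B]$ has rank $d$. By Brunovský's normal form [17], there is a matrix $F$ with $(A+BF)^\nu=0$.

Let $G$ be the set of pairs that occur on infinite runs in $Z$ from $0$, and put $X=Q_G$. The set $G$ is convex, because two such runs can be aligned by letting one wait at the origin. By controllability it contains a neighborhood of $0$. For $0<\rho<1$, the set $\rho G$ is an envelope, and an infinite word is admissible exactly when its run stays in $\rho Z$. So the envelope $(1-\varepsilon)G$ asks the clairvoyant policy to be safe with margin $\varepsilon$.

Fix $\kappa_0>0$ such that every state in $X\cup(-X)$ can be steered to $0$ by a $\nu$-step run in $\kappa_0Z$. The feedback $F$ shows that such a number exists. The *recovery time* $D$ is the least $n$ such that every state in $\frac12X$ can be steered to $0$ by an $n$-step run in $Z$. We show in Section 3.3 that $D$ is finite.

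**The Online RTA Problem.** We want to determine
$$R(\beta)=\inf_{\text{safe filters}}\ \sup_{\mathtt U\in\mathcal U_\beta}\ \limsup_{T\to\infty}\frac{\mathbb E N_T}{T},$$
and to construct filters that attain it. The best utilization that can be guaranteed is $1-R(\beta)$.

## 3 Synthesizing Safe Filters

We first show how the two standard architectures fail. We then state the main theorem, construct the filter, and prove that it is optimal.

### 3.1 Switching and Least Restrictive Filtering

Both examples use the integrator $x_{t+1}=x_t+a_t$, with $Z=\{|x|\le1,\ |x+a|\le1\}$ and $\mathtt S(x)=-x$. The untrusted controller issues commands that do not depend on the state.

**Example 1.** Consider a safe, possibly randomized, switching policy with lookahead $L$. The first commands are $\frac12$ and $-\frac14$, followed by $L$ zeros. At time $2$ the state is $\frac14$, $-\frac14$ or $0$. During the zeros it can only stay where it is or move to $0$.

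In one scenario the remaining commands are $-\frac98,\frac98,-\frac98,\dots$. From $\frac14$ they can all be passed. From $-\frac14$ or $0$ the first is unsafe, and $\mathtt S$ takes the plant to $0$, where all of them are unsafe. In a second scenario the signs of these commands are reversed, and the only good state is $-\frac14$.

The state at time $2$ has the same distribution in both scenarios. So in one of them, with probability at least $\frac12$, the policy never runs $\mathtt U$ again. A clairvoyant policy uses $\mathtt S$ at most once and stays in $\frac78Z$.

**Example 2.** Let every command equal a small $\eta>0$. The filter that applies the nearest safe input reaches $x=1$ and then overrides at every step. Using $\mathtt S$ once after every $\lfloor1/(2\eta)\rfloor$ commands keeps the plant in $\frac12Z$, at a rate of at most $2\eta$.

Hysteresis would repair Example 2. Part (d) below shows that no deterministic repair works in general.

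### 3.2 The Optimal Override Rate

Put $H(\beta)=\beta\ln\frac1\beta+(1-\beta)\ln\frac1{1-\beta}$. Terms $O(\beta)$ refer to $\beta\to0$, with the plant, envelope and lookahead fixed.

**Theorem 1.** *Let $0<\beta\le\frac12$.*

*(a) For every plant, every safety controller and every envelope with capture time $\tau$,*
$$R(\beta)\le\tau H(\beta)+\beta .$$

*In the remaining parts the plant is linear, and $\mathtt S$ is any map with $\mathtt S(0)=0$.*

*(b) If $Z=-Z$ and $K=(1-\varepsilon)G$ with $0<\varepsilon\le\frac14$, then*
$$\frac D3\,\beta\log_2\frac1\beta-O(\beta)\ \le\ R(\beta)\ \le\ 2D\Big\lceil\log_{3/2}\frac1\varepsilon\Big\rceil H(\beta)+\beta .$$

*(c) If $K=\rho G$ with $0<\rho\le1/(1+2\kappa_0)$, then*
$$R(\beta)=\nu\,\beta\ln\frac1\beta+O(\beta).$$
*The same formula holds for filters with any fixed lookahead.*

*(d) If $K=\rho G$ with $0<\rho<1$, then every safe deterministic filter with lookahead $L$ has override rate at least $\frac{\nu}{2\nu+L+1}-O(\beta)$ on some controller in $\mathcal U_\beta$.*

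In (b), the ratio of the two leading constants depends only on $\varepsilon$. It does not depend on the dimension, the dynamics or the shape of the constraints.

### 3.3 Capture

The first lemma lets us design a reference that may jump, and then realize it safely.

**Lemma 1.** *Let $K$ have capture time $\tau$. Suppose that at each time $t$ a filter is given a reference pair $(\xi_t,b_t)\in K$, and is told whether $t$ is marked. Suppose that $\xi_t=\Delta(\xi_{t-1},b_{t-1})$ at unmarked times $t\ge1$, and that $\xi_0=q_0$ if time $0$ is unmarked.*

*Then the filter can stay in $Z$ and have $(x_t,a_t)=(\xi_t,b_t)$ outside a set of maneuver steps. Every marked time is a maneuver step. For every $T$, the number of maneuver steps before $T$ is at most $\tau$ times the number of marked times before $T$.*

*Proof.* The filter raises a flag at each marked time. If the flag is up and no maneuver is in progress, it lowers the flag and starts a maneuver at once.

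A maneuver applies the capture rule for $\tau$ steps. The run to be captured starts at the current reference pair and agrees with the reference until the next marked time. From then on it uses fallback inputs. This is a run in $K$, so the maneuver is safe and ends in $Q_K$.

If the flag is down when a maneuver ends, the plant is at the reference state, and it copies the reference inputs until the next mark. Otherwise a new maneuver begins. Distinct maneuvers are triggered by distinct marks. ∎

For a linear plant we capture a run by changing its scale.

**Lemma 2.** *Suppose every state in $X\cup(-X)$ can be steered to $0$ by an $n$-step run in $\kappa Z$. Let $(\xi_t,b_t)$ be an $n$-step run in $\rho G$, and let $\alpha,\alpha'\ge0$. Then $\alpha\xi_0$ can be steered to $\alpha'\xi_n$ by a run in $\rho(\alpha'+\kappa|\alpha-\alpha'|)Z$. The input at step $t$ depends only on $\xi_0$ and $b_t$.*

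*Proof.* Take a run in $\rho\kappa|\alpha-\alpha'|Z$ from $(\alpha-\alpha')\xi_0$ to $0$, and add $\alpha'(\xi_t,b_t)$ to it. Convexity gives $sZ+s'Z=(s+s')Z$ for $s,s'\ge0$. ∎

Apply this with $\rho=\frac12$, $n=\nu$ and $\kappa=\kappa_0$, lowering the scale from $1$ to $0$ in $\lceil3\kappa_0\rceil$ equal decrements. We obtain:

$(\ast)$ Every state in $\frac12X$ can be steered to $0$ by a run in $\frac23Z$ of length $\nu\lceil3\kappa_0\rceil$.

In particular $D$ is finite.

**Proposition 1.** *Consider a linear plant, and let $\chi\ge1$ satisfy $-Z\subseteq\chi Z$.*

*(a) For $0<\varepsilon<1$, the envelope $(1-\varepsilon)G$ has capture time $2D\lceil\ln(1/\varepsilon)/\ln(1+\frac1{2\chi})\rceil$.*

*(b) For $0<\rho\le1/(1+2\kappa_0)$, the envelope $\rho G$ has capture time $\nu$.*

*Proof.* (a) Lemma 2 applies with $n=D$, $\kappa=2\chi$ and $\rho=1-\varepsilon$. Describe a scale $\alpha$ by its slack $s=1-\rho\alpha$. A change of slack from $s$ to $s'$ stays in $Z$ if $\kappa|s-s'|\le s'$.

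Put $s_i=\min\{1,\varepsilon(1+1/\kappa)^i\}$, and let $m$ be the first index with $s_m=1$. Consecutive terms satisfy the condition in either order. The slack $s_0$ corresponds to scale $1$, and $s_m$ corresponds to scale $0$.

Starting at $x$, pass through $s_0,\dots,s_m$ along the fallback run from $x$. This reaches the origin in $mD$ steps. Then pass through $s_m,\dots,s_0$ along the run to be captured. After $mD$ more steps the plant is on that run.

(b) Add to the given run a run from $x$ to $0$ and a run from $-\xi_0$ to $0$, each of length $\nu$ and in $\rho\kappa_0Z$. The sum starts at $x$, ends at $\xi_\nu$, and is in $\rho(1+2\kappa_0)Z\subseteq Z$. ∎

### 3.4 Resampling

Let $\pi$ be any randomized switching policy, safe or not. Given $\mathtt U$, it assigns a probability $\pi(\sigma)$ to each finite word. Fix $0<\lambda\le1$, and define
$$W_t=\sum_{\sigma}\pi(\sigma)\lambda^{|\sigma|},\qquad \mu_t(\sigma)=\frac{\pi(\sigma)\lambda^{|\sigma|}}{W_t},$$
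where $\sigma$ ranges over the admissible words of length $t$. We have $W_0=1$, and $W_t$ is nonincreasing. The distribution $\mu_{t+1}$ can be computed at time $t$.

The *resampling filter* holds a word of length $t$ at time $t$, and performs the following steps.

1. Extend the word by one letter drawn from $\pi$.
2. Reject the extension if it is not admissible. If it is admissible and the new letter is $\mathtt S$, reject it with probability $1-\lambda$.
3. After a rejection, mark time $t$ and draw a fresh word from $\mu_{t+1}$.
4. Give the last pair in the run of the current word to the filter of Lemma 1.

If $W_{t+1}=0$, the reference instead continues forever with fallback inputs and no marks.

**Theorem 2.** *Let $K$ have capture time $\tau$. The resampling filter is safe. For every $\mathtt U$ and every $T$ with $W_T>0$, the following hold.*

*(a) If $\lambda<1$, then $\mathbb EN_T\le\big(\tau+\frac\lambda{1-\lambda}\big)\ln\frac1{W_T}$.*

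*(b) If $\lambda=1$ and $\pi$ chooses $\mathtt S$ independently with probability $\theta$ at each step, then $\mathbb EN_T\le\tau\ln\frac1{W_T}+\theta T$.*

*Proof.* The reference satisfies the hypotheses of Lemma 1, so the filter is safe.

We show by induction that the word held at time $t\le T$ has law $\mu_t$. Suppose this holds at time $t<T$. For an admissible word $\sigma$ of length $t+1$, the probability that step 1 produces $\sigma$ and step 2 accepts it is $\pi(\sigma)\lambda^{|\sigma|}/W_t$. Hence the rejection probability is
$$\ell_t=1-W_{t+1}/W_t,$$
and conditionally on acceptance the new word has law $\mu_{t+1}$. By step 3 it also has this law conditionally on rejection. This completes the induction. It follows that
$$\sum_{t<T}\ell_t\le\sum_{t<T}\ln\frac{W_t}{W_{t+1}}=\ln\frac1{W_T}.$$

Every rejection occurs at a maneuver step. So an override is either a maneuver step or a step at which the letter $\mathtt S$ was accepted. Let $e_t$ be the probability of the latter event. Lemma 1 gives
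$$\mathbb EN_T\le\tau\sum_{t<T}\ell_t+\sum_{t<T}e_t.$$
In (b) we have $e_t\le\theta$. In (a), let $p_t$ be the probability that step 1 produces an admissible extension by $\mathtt S$. Then $e_t=\lambda p_t$ and $\ell_t\ge(1-\lambda)p_t$, so $e_t\le\lambda\ell_t/(1-\lambda)$. ∎

*Proof of the upper bounds in Theorem 1.* Use Theorem 2(b) with $\theta=\beta$. If an admissible word of length $T$ has $k$ letters $\mathtt S$, then $W_T\ge\beta^k(1-\beta)^{T-k}$. Therefore
$$\mathbb EN_T\le k\,\tau\ln\frac{1-\beta}{\beta}+T\Big(\tau\ln\frac1{1-\beta}+\beta\Big).\tag{1}$$
The coefficient of $k$ is nonnegative. Dividing by $T$ and using $\limsup k/T\le\beta$ proves Theorem 1(a). Proposition 1 then gives the upper bounds in (b) and (c). ∎

The construction also handles discounting, an unknown $\beta$, and a previously trained policy.

**Corollary 1.** *Let $K$ have capture time $\tau$.*

*(a) Let $0<\gamma<1$ and $0<\beta\le\frac12$. Suppose some infinite admissible word earns discounted utilization $\sum_t\gamma^t\mathbf 1[\sigma_t=\mathtt U]\ge\frac{1-\beta}{1-\gamma}$. Then the filter in (1) earns expected discounted utilization at least $\frac{1-\beta-\tau H(\beta)}{1-\gamma}$.*

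*(b) For every $\delta>0$ and every deterministic switching policy $\hat\pi$, there is a safe filter with the following properties for all $\mathtt U$ and $T\ge1$. If some admissible word of length $T$ has $k$ letters $\mathtt S$, then*
$$\mathbb EN_T\le(1+\delta)k+\tau(1+1/\delta)\big(TH(k/T)+\ln(2T+2)\big).$$
*If that word is the one produced by $\hat\pi$, then $\mathbb EN_T\le(1+\delta)k+\tau(1+1/\delta)\ln2$.*

*Proof.* For (a), apply (1) to each prefix of the word, multiply by $(1-\gamma)^2\gamma^{T-1}$, and sum over $T\ge1$. The three terms $N_T$, $k$ and $T$ become the discounted fraction of overrides, the discounted fraction of letters $\mathtt S$, and $1$.

For (b), let $\pi$ follow $\hat\pi$ with probability $\frac12$. Otherwise it draws $\theta$ uniformly from $[0,1]$ and chooses $\mathtt S$ independently with probability $\theta$. A word of length $T$ with $k$ letters $\mathtt S$ has probability at least
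$$\frac1{2(T+1)\binom Tk}\ge\frac{e^{-TH(k/T)}}{2T+2},$$
and the word of $\hat\pi$ has probability at least $\frac12$. Apply Theorem 2(a) with $\lambda=e^{-\delta/\tau}$, for which $\lambda/(1-\lambda)\le\tau/\delta$. ∎

So a policy learned as in [1] can be deployed with almost no loss when its run stays in the envelope. If $\mathtt U$ departs from its behavior in training, safety and the worst-case bound still hold.

**Remark (general plants).** With lookahead, ordinary steering can replace capture. Suppose every state of $Q_K$ can be steered to every state of $Q_K$ by an $n$-step run in $Z$. The reference does not depend on the real state, so a filter with lookahead $n$ can compute it $n$ steps ahead. At a marked time $t$ outside a maneuver, the filter steers to $\xi_{t+n}$. This gives the conclusion of Lemma 1 with $\tau=n$. Theorem 2 and Corollary 1 then follow, with no linearity or convexity.

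### 3.5 Lower Bounds

We now complete the proof of Theorem 1. The plant is linear, $\mathtt S(0)=0$ and $K=\rho G$. The idea is that the timing of a single use of $\mathtt S$ selects one of many runs. The untrusted controller then reveals slowly which run was the right one.

**A Shift Register inside the Plant.** By the definition of $\nu$, there is a row vector $c$ with $cA^jB=0$ for $0\le j\le\nu-2$ and $cA^{\nu-1}B\ne0$. Choose an input $\bar a$ with $cA^{\nu-1}B\bar a=1$. Put $A_0=A+BF$ and $h(x)=cA^{\nu-1}x$.

To *write* a number $v$ at state $x$ means to apply the input $Fx+v\bar a$. Since $A_0^\nu=0$, after $\nu$ writes the state depends only on the last $\nu$ numbers written. We have $cA_0^{j}=cA^{j}$ for $j\le\nu-1$, and so the state reached by writing $v$ has $h=v$.

Writing $v$ repeatedly leads in $\nu$ steps to the equilibrium $ve$, where $e=\sum_{j<\nu}A_0^jB\bar a$. On every run, $h(x_{s-m})=cA^{\nu-1-m}x_s$ for $0\le m<\nu$, because $c$ annihilates the contributions of the intervening inputs. Comparing with the constant run at $ve$ gives
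$$x_s=ve\quad\Longrightarrow\quad h(x_{s-m})=v\quad\text{for }0\le m<\nu.\tag{2}$$

**Phases.** Divide time into phases of $P=\lceil1/\beta\rceil$ steps. Choose distinct nonzero numbers $v_0,\dots,v_N$. We take them small enough that all runs from $0$ that write only these numbers and $0$ are in $K$. Each phase has three stages.

1. *Creation.* A carrier run starts at $0$ and repeats the following block $N$ times: write $v_0$, and then write $0$ for $\nu$ steps. It is at $0$ at the start of each block. Run $i$ follows the carrier until the start of block $i$. There it uses $\mathtt S$, and so remains at $0$ for one step. Afterwards it writes $v_i$ repeatedly. At time $(\nu+1)N$, run $i$ is at $v_ie$, and the carrier is discarded.
2. *Elimination.* Runs are removed until one is left. We give two versions of this stage below.
3. *Return.* The survivor writes $0$ until the phase ends, for at least $\nu$ steps.

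At the state of the carrier, or of a live run that has left the carrier, $\mathtt U_t$ proposes that run's next input. At every other state it proposes a fixed input that belongs to no pair of $Z$. Such an input exists because $Z$ is bounded.

During creation these states are distinct, so $\mathtt U_t$ is well defined. Indeed, a run that has begun writing has $h=v_i$, and the carrier has $h\in\{0,v_0\}$. A run that has just used $\mathtt S$ is at $0$, and at that moment the carrier has $h=v_0$.

The survivors of successive phases form an admissible word with one $\mathtt S$ per phase. Hence $\mathtt U\in\mathcal U_\beta$. During elimination, a safe filter must override whenever it is not at the state of a live run.

We will choose the removals at random. Suppose this forces an expected $C$ overrides in every phase. Since $0\le N_T/T\le1$, the reverse Fatou lemma gives a fixed outcome $\mathtt U$ with $\limsup_T\mathbb EN_T/T\ge C/P$.

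**Removing One Run at a Time.** Let the filter have lookahead $L$, and put $N=\lfloor P/(2\nu+L+1)\rfloor$. Elimination consists of $N-1$ rounds of $L+\nu$ steps, so the three stages fit in a phase. Every live run $i$ rests at $v_ie$.

In a round starting at time $t$, choose a live run $J$ uniformly at random and remove it from time $t+L$ onward. Call the other live runs survivors. The filter's state $x_t$ is independent of $J$, given the earlier rounds. If $n$ runs are live, then with probability at least $1/n$ no survivor $i$ has $v_i=h(x_t)$. We claim that in this event the round contains at least $\nu$ overrides.

If the filter never meets a survivor during the round, it overrides at the last $\nu$ steps. Otherwise, let $s$ be the first time in the round at which $x_s=v_ie$ for a survivor $i$. By (2), $h=v_i$ at times $s-\nu+1,\dots,s$. Since $h(x_t)\ne v_i$, we have $t\le s-\nu$.

Consider a time $u$ with $s-\nu\le u<s$. The filter is not at a survivor, so it could pass the proposal only if $x_u=v_Je$. That would give $h(x_{u+1})=v_J\ne v_i$, a contradiction. Thus all $\nu$ of these steps are overrides, which proves the claim.

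A phase therefore costs at least $\nu\sum_{n=2}^N1/n\ge\nu(\ln N-1)$ overrides in expectation. Dividing by $P$ gives $\nu\beta\ln(1/\beta)-O(\beta)$. This is the lower bound in (c), and it holds for every $\rho\in(0,1)$.

If the filter is deterministic, we can compute $x_t$ in advance and remove the run with $v_J=h(x_t)$ whenever there is one. Then every round costs $\nu$, and the rate is at least $\nu(N-1)/P$. This proves (d).

**Removing Half of the Runs.** Now assume the hypotheses of (b), with $L=0$. By the minimality of $D$, some $\bar x\in\frac12X$ cannot be steered to $0$ in $Z$ in fewer than $D$ steps. Since $Z$ is compact, there is an $\eta>0$ with the following property.

$(\ast\ast)$ No run in $Z$ of fewer than $D$ steps leads from within $\eta$ of $\bar x$ to within $\eta$ of $0$.

By the definition of $X$ and by $(\ast)$, there is a run $(\xi_t,b_t)$ in $\frac23Z$ that starts at $0$, visits $\bar x$ at some time $t_0$, and returns to $0$. Let it rest there until its length $\Lambda$ is at least $t_0+D$.

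Take $N=2^n$, and index the runs by $i\in\{-1,1\}^n$. Elimination consists of $n$ rounds of $\Lambda$ steps. In round $j$, with time counted from the start of the round, run $i$ has state and input
$$i_j\,(\xi_t,b_t)+v_i\,(e,\,Fe+\bar a).$$
Choose the $v_i$ so small that:

- all these runs are in $\frac34Z$;
- $\|v_ie\|<\eta$ for every $i$;
- $\|v_ie\|<\|\xi_t\|$ for every $i$ and every $t$ with $\xi_t\ne0$.

The first condition puts the runs in $K$, since each extends to an infinite run in $\frac34Z$ from $0$. The third, with the distinctness of the $v_i$, makes their states distinct at every time.

Put $w=\lfloor D/3\rfloor$. A fair coin chooses a sign, and all runs whose $j$th coordinate has this sign are removed from time $t_0+w$ onward. The filter's states through time $t_0+w$ are independent of the coin. There are two cases.

Suppose that during $[t_0,t_0+w]$ the filter never meets a run that was live at the start of the round. Then it makes $w+1>D/3$ overrides.

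Otherwise it first meets such a run $i$ at a time $s\in[t_0,t_0+w]$. With probability $\frac12$, run $i$ is removed. Suppose this happens, and suppose the filter meets a survivor $i'$ at a time $s'\in[t_0+w,t_0+D)$. Consider two runs in $Z$ from time $t_0$ to time $s'$. The first is run $i$, continued as if it had not been removed. The second follows run $i$ until time $s$ and then follows the filter.

Since $i'_j=-i_j$, the average of these two runs leads from $i_j\bar x+v_ie$ to $\frac12(v_i+v_{i'})e$. It is in $Z$ and has fewer than $D$ steps. After negating it if necessary, we contradict $(\ast\ast)$. So the filter overrides throughout $[t_0+w,t_0+D)$, and the expected cost in this case is at least $(D-w)/2\ge D/3$.

The three stages need $(\nu+1)2^n+n\Lambda+\nu$ steps, so we may take $n=\log_2P-O(1)$. The override rate is at least $nD/(3P)$, which is the lower bound in (b). This completes the proof of Theorem 1. ∎

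## 4 Scalability

For a finite plant and the independent policy used in (1), only the distribution of the reference state is needed. It can be updated with $O(|Q|)$ evaluations per step. In a continuous plant, resampling may require exponentially many simulations. We now remove this cost for affine controllers. We also strengthen the benchmark by letting it override with arbitrary inputs.

### 4.1 Affine Controllers

Let the plant be linear. Let $K$ be a convex envelope with capture time $\tau$, contained in the ball of radius $R_0$ about $0$. Suppose that
$$\mathtt U_t(x)=F_tx+w_t,$$
where the $w_t$ are arbitrary. For $s\le t$, let $\zeta_{s,t}(z)$ be the pair at time $t$ on the run that starts from $z$ at time $s$ and always uses $\mathtt U$. This is an affine function of $z$.

We assume that its linear part has norm at most $M(t-s+1)^q$, for known $M\ge1$ and $q\ge0$. This covers every fixed gain for which the closed loop has spectral radius at most $1$. A run has *margin* $r$, where $0<r\le R_0$, if the ball of radius $r$ about each of its pairs lies in $K$.

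**Theorem 3.** *There is a safe deterministic filter with the following property. For every $T\ge1$, if some $T$-step run from $0$ with margin $r$ has $k$ overrides, then*
$$N_T\le\tau(k+1)\left[2+2d(d+1)\left(\ln\frac{MR_0}{r}+q\ln\Big(1+\frac T{k+1}\Big)\right)\right].$$
*The reference is computed with polynomially many arithmetic operations per step and per ellipsoid cut, given a separation oracle for $K$. Each step uses $d+1$ evaluations of $\mathtt U_t$. If $F_t$ is known, it uses only the actual proposal $\mathtt U_t(x_t)$.*

*Proof.* We use the central-cut step of the ellipsoid method [18]. It encloses half of an ellipsoid in $\mathbb R^d$ in a new ellipsoid whose volume is at most $e^{-1/(2(d+1))}$ times the old volume.

The filter works in epochs. An epoch starting at time $s$ keeps an ellipsoid, initially the ball of radius $R_0$, whose center we call $z$. At time $t$, put
$$n=t-s+1,\qquad C(n)=2d(d+1)\ln(MR_0n^q/r).$$
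While $\zeta_{s,t}(z)\notin K$, find a nonzero linear functional $\varphi$ such that $\varphi\le\varphi(\zeta_{s,t}(z))$ on $K$. End the epoch if $\varphi\circ\zeta_{s,t}$ is constant, or if one more cut would bring the epoch's total above $C(n)$. Otherwise cut the ellipsoid, keeping the points $z'$ with $\varphi(\zeta_{s,t}(z'))\le\varphi(\zeta_{s,t}(z))$, and update $z$.

If the epoch does not end, the reference pair is $\zeta_{s,t}(z)$. If it ends, the reference is any fixed pair of $K$, and a new epoch starts at time $t+1$. Mark the first step of each epoch, each step with a cut, and each step that ends an epoch.

Lemma 1 now gives a safe filter. At unmarked times the reference uses $\mathtt U$, so all overrides are maneuver steps. An epoch with $n$ steps has at most $C(n)+2$ marks.

We claim that every completed epoch contains an override of the comparison run. Suppose that run has none in $[s,t]$, and let $z^*$ be its state at time $s$. The ball of radius $r/(Mn^q)$ about $z^*$ lies in the initial ellipsoid. Each map $\zeta_{s,j}$ with $s\le j\le t$ sends this ball into $K$. The ball therefore survives every cut, including any further cut proposed at time $t$. Comparing volumes shows that the number of cuts, including the proposed one, is at most $C(n)$.

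Moreover, $\zeta_{s,t}(z^*)$ is an interior point of $K$, so its value under $\varphi$ is strictly below $\varphi(\zeta_{s,t}(z))$. Hence $\varphi\circ\zeta_{s,t}$ is not constant. So the epoch does not end at time $t$, which proves the claim.

There are thus $m\le k+1$ epochs before time $T$, with lengths $n_i$ that sum to $T$. By concavity, and because $m\ln(1+T/m)$ increases with $m$,
$$\sum_i\ln n_i\le m\ln\frac Tm\le(k+1)\ln\Big(1+\frac T{k+1}\Big).$$
Summing the marks proves the bound.

Finally, the affine map $\zeta_{s,t}$ is updated by matrix multiplication. The pair $(F_t,w_t)$ is determined by $d+1$ evaluations. If $F_t$ is known, then $w_t=\mathtt U_t(x_t)-F_tx_t$. ∎

For $q=0$, the number of overrides is within a constant factor of $k+1$, uniformly in $T$. For $q>0$, the override rate is $O(\beta\log(1/\beta))$. With a known gain, the filter needs no simulation of the untrusted controller.

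### 4.2 Adaptive Cruise Control

The cruise control scenario of [1] has double-integrator dynamics. We show that the logarithm is unavoidable for these dynamics even when the commands ignore the state. Let
$$p_{t+1}=p_t+v_t,\qquad v_{t+1}=v_t+a_t,\qquad Z=\{|p|\le1,\ |v|\le2,\ |a|\le4\}.$$
Here $p$ is the deviation from the desired following distance. Theorem 3 applies with $F_t=0$, $M=q=1$ and $K=\frac{11}{12}G$. All infinite runs from $0$ in $\frac56Z$ have a common positive margin in $K$.

**Proposition 2.** *For every safe filter, possibly randomized, there is a command sequence on which its expected override rate is at least $\frac16\beta\log_2(1/\beta)-O(\beta)$, although some run from $0$ in $\frac56Z$ has override rate at most $\beta$.*

*Proof.* Use phases of $\lceil1/\beta\rceil$ steps, with local time starting at $-1$. Choose $m=\log_8(1/\beta)-O(1)$ such that $8^m+2$ steps fit in a phase. Draw independent fair signs $s_1,\dots,s_m$. Put $p^*_{-1}=0$ and, for $t\ge0$,
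$$p^*_t=\sum_{j=1}^m s_j\Big(\frac{t}{2\cdot8^j}\,\mathbf 1[t\le8^j]-\frac54\,\mathbf 1[t=8^j]\Big).$$
At the times $8^j$ we have $|p^*_t|\le\frac34+\frac1{14}<\frac56$. At all other times $|p^*_t|\le\frac47$. Velocities and inputs are first and second differences of positions, so these positions define a run in $\frac56Z$. It starts and ends at rest at $0$.

Let the command be $0$ at time $-1$, and $p^*_{t+2}-2p^*_{t+1}+p^*_t$ at times $t\ge0$. The run just defined overrides only at time $-1$.

The term containing $s_j$ is linear in $t$ on $[0,8^j-1]$. So all commands before time $8^j-2$ are independent of $s_j$, and the command at that time is $-\frac54s_j$. Let $(p,v)$ be the filter's state then. Passing the command would put the position at $p+2v-\frac54s_j$ two steps later. This is unsafe for at least one of the two signs, and $(p,v)$ is independent of $s_j$.

Each $j$ therefore forces an override with probability at least $\frac12$, and a phase costs at least $m/2$ in expectation. The averaging argument of Section 3.5 finishes the proof. ∎

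## 5 Conclusion and Discussions

We have determined how much utilization an RTA must give up when it cannot predict the untrusted controller. For linear plants with symmetric convex constraints and a fixed margin, the override rate is, up to constants, the recovery time multiplied by the entropy of the clairvoyant rate. With ample authority, the exact leading constant is the controllability index. Attaining these rates for arbitrary controllers requires randomization and the ability to steer the plant. A trained switching policy can be incorporated without giving up either safety or the worst-case guarantee.

The results have limits. They assume exact state information and a known plant without disturbances. The untrusted controller may depend arbitrarily on time and on the current state, but we do not treat internal memory that is affected by overrides. The bound $\tau H(\beta)+\beta$ is informative only when clairvoyant overrides are rare on the time scale of capture. The two sides of Theorem 1(b) differ by a factor of order $\log(1/\varepsilon)$, and we have not determined the exact dependence on the margin. Finally, it remains open which nonlinear controllers admit filters that are both near-optimal and efficient.
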